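# Distribution-free tests for rotational symmetry about an unspecified axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that rotational symmetry on the hypersphere $\mathcal S^{p-1}$, $p\ge3$, can be tested exactly, at any sample size, without knowing or estimating the axis. Under the null hypothesis, the orientations of groups of observations in mutually orthogonal planes are independent fair coins, whatever the axis and the angular distribution. Conversely, these orientations characterize rotational symmetry. We obtain a distribution-free test that is consistent against every alternative and detects regular local alternatives at the parametric rate. We prove that a strictly unbiased test exists if and only if $n\ge4$ when $p\ge4$, if and only if $n\ge6$ when $p=3$, and never on the circle. Finally, we construct an exact test for high-dimensional data. For non-degenerate angular distributions, and with no constraint on $p/n$, it detects tangent von Mises–Fisher and tangent elliptical alternatives at the minimax rates of the problem in which the axis is known.

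## 1 Introduction

### 1.1 Motivation

A distribution on $\mathcal S^{p-1}$ is *rotationally symmetric about* $\theta$ if every orthogonal matrix fixing $\theta$ preserves it. Equivalently, it is the law of
$$X=V\theta+RU,\qquad R=(1-V^2)^{1/2},\tag{1}$$
where $V$ has an arbitrary distribution $G$ on $[-1,1]$, and $U$ is independent of $V$ and uniform on the unit sphere of $\theta^\perp$. Given a random sample $X_1,\dots,X_n$ from $P$, we test
$$\mathcal H_0:\ P\text{ is rotationally symmetric about some }\theta .$$

If $\theta$ is specified, the signs $U_i$ are observed and distribution-free, so any test of uniformity applies. If it is not, much less is available. García-Portugués, Paindaveine and Verdebout (2020), henceforth GPV, gave the first tests of $\mathcal H_0$ for $p\ge3$ and proved their Le Cam optimality against two new classes of alternatives. Their unspecified-$\theta$ theory is asymptotic, keeps $p$ fixed, and needs a root-$n$ consistent estimator of $\theta$. Their tests examine two moments of $U$, and they leave open how to construct an omnibus test. Their high-dimensional results require a specified axis.

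Exact tests are known for invariance under a *known* group (Huang and Sen, 2023). Banerjee and Ghosh (2024) remove an unknown centre of spherical symmetry by taking differences, but differences do not remove an axis. Cholaquidis et al. (2026) test for an unknown mirror with a bootstrap that is asymptotically valid under an eigenvalue gap. Maximizing a specified-$\theta$ $p$-value over $\theta$ (cf. Berger and Boos, 1994) gives a valid test of $\mathcal H_0$, but it is generally conservative and requires optimization over the sphere. We know of no earlier nontrivial test with the same rejection probability throughout $\mathcal H_0$, and of no minimax theory for $\mathcal H_0$ in growing dimension.

### 1.2 Summary of the main contributions

Our starting point is that *every plane contains a vector orthogonal to the unknown axis*. The reflection along that vector is unknown, but its effect on orientations in the plane is known. This has three consequences.

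First, there are statistics that are exactly distribution-free under $\mathcal H_0$, and they characterize $\mathcal H_0$ (Section 2). Second, in fixed dimension, they give an omnibus test with parametric detection rate, and they determine the least sample size at which a strictly unbiased test exists (Section 3). Third, they give exact location, scatter and hybrid tests in high dimensions. The hybrid test attains the detection rates of an oracle that knows both $\theta$ and $G$ (Section 4). Section 5 discusses what remains open. Appendices A and B contain the proofs.

Several ingredients have precedents. Vanishing $2\times2$ determinants are the tetrads of one-factor analysis (Spearman, 1904). On the line, the asymmetry of a triple of observations is free of the centre (Randles et al., 1980). The least sample size for unbiasedness was studied in multinomial models by McCormack (2025), who links it to polynomials vanishing on the null. The statistics of Section 4 have the quadratic form used by Chen and Qin (2010) and Cai and Ma (2013).

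Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and primes on random quantities denote independent copies. Tests may be randomized. The sign of zero is decided by a fair coin.

## 2 Signs that do not depend on the axis

### 2.1 A reflection principle

For a two-dimensional subspace $\Pi\subset\mathbb R^p$, let $O(\Pi)$ be the group of orthogonal matrices fixing $\Pi^\perp$ pointwise. A function $k$ of $r$ points is *$\Pi$-odd* if
$$k(Ox_1,\dots,Ox_r)=\det(O)\,k(x_1,\dots,x_r)\qquad\text{for all }O\in O(\Pi).$$
It is *$\Pi$-even* if it is invariant under $O(\Pi)$. The basic odd function is $\det_\Pi(x,y)$, the determinant of the projections of $x$ and $y$ on the oriented plane $\Pi$.

**Proposition 1.** *Let $\Pi_1,\dots,\Pi_q$ be mutually orthogonal planes, and split the sample into disjoint blocks. Let $A_{bj}$ be a function of block $b$ that is $\Pi_j$-odd and $\Pi_k$-even for $k\ne j$. Let $D_b$ be a function of block $b$ that is $\Pi_j$-even for all $j$. Under $\mathcal H_0$, for every array $(\varepsilon_{bj})$ of signs,*
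$$\big((\varepsilon_{bj}A_{bj}),(D_b)\big)\stackrel{\mathcal D}{=}\big((A_{bj}),(D_b)\big).$$
*In particular, the signs of the $A_{bj}$ are independent fair coins.*

Indeed, choose a unit vector $e_j\in\Pi_j\cap\theta^\perp$. The reflection $I-2e_je_j^T$ belongs to $O(\Pi_j)$ and fixes $\theta$. Applied to all observations of block $b$, it preserves the law of the sample, changes the sign of $A_{bj}$, and leaves all the other listed statistics unchanged. Composing such reflections proves the proposition.

For example, the determinants $\det_{\Pi_j}(X_{2b-1},X_{2b})$ provide $\lfloor n/2\rfloor\lfloor p/2\rfloor$ independent fair signs. This holds even if $G$ is discrete or the axis is unidentified.

### 2.2 A characterization of rotational symmetry

Let $r_3=3$ and $r_p=2$ for $p\ge4$.

**Theorem 1.** *Let $p\ge3$. Then $P$ satisfies $\mathcal H_0$ if and only if ${\rm E}\,k(X_1,\dots,X_{r_p})=0$ for every plane $\Pi$ and every continuous $\Pi$-odd function $k$ of $r_p$ points.*

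The change at $p=4$ has a geometric source. The condition on pairs forces a certain family of planes to intersect pairwise. From dimension four on, this makes them share a line, which is the axis. In $\mathbb R^3$, any two planes intersect.

## 3 Omnibus tests in fixed dimension

For each $r$, consider the continuous functions of $r$ points that are bounded by one and odd for some plane. This set is separable in the supremum norm. Fix a sequence $(k_\ell)$ of such functions that contains a dense subset for every $r$, enumerated so that $k_\ell$ has at most $\ell$ arguments.

### 3.1 A distribution-free sign test

Fix $M$ with $2^{-M}\le\alpha$, and form blocks $b=0,\dots,M$ of size $n_0=\lfloor n/(M+1)\rfloor$. For $\ell\le n_0$, let $T_{b\ell}$ be the $U$-statistic with kernel $k_\ell$ on block $b$. Let $\hat\ell$ be the smallest maximizer of $2^{-\ell}|T_{0\ell}|$, and put
$$S=\#\{b\ge1:\ \operatorname{sign}T_{b\hat\ell}=\operatorname{sign}T_{0\hat\ell}\}.$$
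The test $\phi^{\rm omn}$ is the one-sided binomial test of size $\alpha$ that rejects for large $S$.

To describe local power, let $P_0$ have density proportional to $g(x\cdot\theta)$. As in GPV, assume that $g$ is positive, non-constant and absolutely continuous, and that ${\rm E}[\varphi_g^2(V)R^2]<\infty$, where $\varphi_g=\dot g/g$. Perturbations of $g$ and $\theta$ within $\mathcal H_0$ have their scores in
$$\mathcal T=\{a(V)+\varphi_g(V)\,v\cdot X:\ a(V)\in L^2(P_0),\ v\perp\theta\}.$$

**Theorem 2.** *Let $p\ge3$.*

*(i) Under $\mathcal H_0$, $S$ is binomial with parameters $M$ and $1/2$. Hence $\phi^{\rm omn}$ rejects with probability exactly $\alpha$ for every $n>M$.*

*(ii) Its power tends to one against every $P$ outside $\mathcal H_0$.*

*(iii) Let $(P_t)$ be differentiable in quadratic mean at $P_0$, with score $h\notin\mathcal T$. Its power against $P_{t_n}$ tends to one whenever $t_n\to0$ and $\sqrt n\,|t_n|\to\infty$.*

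Part (iii) excludes only the directions that are tangent to the null. It covers the tangent elliptical alternatives of GPV. It also covers their tangent von Mises–Fisher alternatives, except at the functions $g(t)\propto\exp(c\arcsin t)$ for which their Fisher information is singular.

### 3.2 Unbiased tests and the minimal sample size

A level-$\alpha$ test is *strictly unbiased* if its power exceeds $\alpha$ at every $P$ outside $\mathcal H_0$. To construct one, use only the kernels with $r_p$ arguments, relabelled $\tilde k_1,\tilde k_2,\dots$. Given $2r_p$ observations, draw $\ell$ with probability $2^{-\ell}$. Then draw two conditionally independent signs whose means are the values of $\tilde k_\ell$ at the first and at the last $r_p$ observations. Their product has mean
$$\mathcal A(P)=\sum_\ell2^{-\ell}({\rm E}\,\tilde k_\ell)^2 .\tag{2}$$
By Theorem 1, this coin is fair under $\mathcal H_0$ and has a positive bias under every alternative.

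**Theorem 3.** *Let $0<\alpha<1$. A strictly unbiased level-$\alpha$ test of $\mathcal H_0$ exists if and only if*
$$p\ge4\text{ and }n\ge4,\qquad\text{or}\qquad p=3\text{ and }n\ge6 .$$
*In these cases, the one-sided binomial test based on $\lfloor n/(2r_p)\rfloor$ such coins is distribution-free, strictly unbiased and consistent. For $p=2$, no strictly unbiased test exists at any sample size.*

## 4 Location, scatter and hybrid tests in high dimensions

### 4.1 The proposed tests

Let $m=\lfloor n/2\rfloor$ and $q=\lfloor p/4\rfloor$. Independently of the data, draw a Haar-distributed orthonormal basis of $\mathbb R^p$. Its first $2q$ vectors, taken in pairs, span oriented planes $\Pi_1,\dots,\Pi_q$. Let $P_W$ be the projection on the span $W$ of the remaining vectors. Write $[x,y]=(\det_{\Pi_j}(x,y))_{j\le q}$, and set
$$A_b=[X_{2b-1},X_{2b}],\qquad D_b=P_W(X_{2b-1}-X_{2b}),\qquad b=1,\dots,m.$$
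The location and scatter statistics are
$$T^{\rm loc}=\sum_{b<c}(D_b\cdot D_c)(A_b\cdot A_c),\qquad T^{\rm sc}=\sum_{b<c}\sum_{j\ne k}A_{bj}A_{bk}A_{cj}A_{ck}.$$
When the entries $A_{bj}$ are multiplied by independent fair signs, both statistics have mean zero. Their variances are
$$s_{\rm loc}^2=\sum_{b<c}(D_b\cdot D_c)^2\sum_jA_{bj}^2A_{cj}^2,\qquad s_{\rm sc}^2=2\sum_{b<c}\sum_{j\ne k}A_{bj}^2A_{bk}^2A_{cj}^2A_{ck}^2 .$$
The hybrid test $\phi^{\rm hyb}$ compares
$$\max(T^{\rm loc}/s_{\rm loc},\,T^{\rm sc}/s_{\rm sc}),\qquad 0/0:=0,$$
with the upper $\alpha$-quantile of its distribution under these sign changes, randomizing on the boundary. By Proposition 1 and the standard theory of randomization tests (Lehmann and Romano, 2005, Theorem 15.2.1), it rejects with probability exactly $\alpha$ under every distribution in $\mathcal H_0$.

### 4.2 Non-null results and optimality

The alternatives of GPV keep the independence in (1) and change the law of $U$. Identify $\theta^\perp$ with $\mathbb R^d$, $d=p-1$.

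- Under $\mathcal{TM}(\theta,G,\mu,\kappa)$, the *tangent von Mises–Fisher* law, $U$ has density proportional to $\exp(\kappa\,\mu\cdot u)$, with $\|\mu\|=1$.
- Under $\mathcal{TE}(\theta,G,\Lambda)$, the *tangent elliptical* law, $U=Z/\|Z\|$ with $Z\sim\mathcal N(0,\Lambda)$ and $\operatorname{tr}\Lambda=d$.

Put
$$\gamma(G)={\rm E}V^2\,{\rm E}R-{\rm E}V\,{\rm E}[VR]=\tfrac12{\rm E}[(V-V')(VR'-V'R)].$$
Writing $V=\cos a$ with $a\in[0,\pi]$, the last integrand is $(\cos a-\cos a')\sin(a'-a)\ge0$. Thus $\gamma(G)>0$ unless $G$ is a point mass or is supported on $\{\pm1\}$.

**Theorem 4.** *Fix $0<\alpha<\beta<1$, $\tau>0$ and $K\ge2$. There is $C=C(\alpha,\beta,\tau,K)$ such that, for all $n\ge C$ and $p\ge C$, the test $\phi^{\rm hyb}$ has power at least $\beta$ against:*

*(i) every $\mathcal{TM}(\theta,G,\mu,\kappa)$ with $\gamma(G)\ge\tau$ and*
$$\kappa^2\ge C\,p^{3/2}/n;$$

*(ii) every $\mathcal{TE}(\theta,G,\Lambda)$ with ${\rm E}V^2\ge\tau$, $0<\tau{\rm E}R^4\le({\rm E}R^2)^2$, the spectrum of $\Lambda$ in $[1/K,K]$, and*
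$$\|\Lambda-I\|^2\ge C\,p/n.$$

No relation between $n$ and $p$ is required. Every fixed $G$ with $\gamma(G)>0$ meets both sets of conditions for some $\tau$. Axial distributions are included, and (ii) also allows arbitrarily high concentration about the axis.

Knowing the axis does not improve either rate.

**Theorem 5.** *Fix $0<\alpha<\beta<1$. There is $c>0$ such that the following holds for all $n\ge1$, $p\ge3$, $\theta$ and $G$. Any level-$\alpha$ test of the simple hypothesis (1) with uniform $U$ has power less than $\beta$ against some $\mathcal{TM}(\theta,G,\mu,\kappa)$ with $\kappa^2=c\,p^{3/2}/n$. It also has power less than $\beta$ against some $\mathcal{TE}(\theta,G,\Lambda)$ with spectrum in $[1/2,2]$ and $\|\Lambda-I\|^2\ge c\,p/n$.*

These oracle rates are familiar from tests of uniformity (Cutting et al., 2017) and of covariance matrices (Cai and Ma, 2013). We include a short proof valid for all $(n,p)$. What is new is that an exact test attains them when the axis is unknown.

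The two main tests can also be combined. Run $\phi^{\rm omn}$ and $\phi^{\rm hyb}$ on disjoint halves of the sample, each at level $1-\sqrt{1-\alpha}$, and reject if either does. The result has exact size $\alpha$, the power properties of Theorem 2, and the rates of Theorem 4.

## 5 Perspective for future research

Our optimality results concern rates. We claim neither optimal constants nor Le Cam efficiency, and we have not studied finite-sample power numerically. The conditions on $G$ in Theorem 4 play no role for validity, but they leave open the minimax rates when ${\rm E}V^2$ or $\gamma(G)$ tends to zero.

The reflection principle extends beyond the sphere. Suppose that a law on $\mathbb R^p$ is invariant under all orthogonal maps fixing an unknown $k$-dimensional subspace, as in a centred $k$-factor model with independent spherical noise. Every $(k+1)$-dimensional subspace contains a vector orthogonal to the unknown one. Proposition 1 therefore holds with such subspaces in place of planes, and with determinants of $k+1$ observations. This gives exact tests for the number of factors without moment or factor-strength assumptions. Their power remains to be studied.

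## A Proofs of the main results

Write $\mathcal M(s)={\rm E}\,e^{s\cdot X}$ and $\Omega=\{s: s\text{ and }\nabla\mathcal M(s)\text{ are linearly independent}\}$. Since $\mathcal M$ is analytic, $\Omega$ is either empty or open and dense. If it is empty, $\mathcal M$ is radial and $P$ is uniform. For $p\ge3$, the rotations fixing $\theta$ have the same orbits as the orthogonal maps fixing $\theta$. Invariance of $\mathcal M$ under these rotations therefore implies $\mathcal H_0$.

**Proof of Theorem 1.** Necessity follows from Proposition 1. For sufficiency, we may assume that $P$ is not uniform.

*The case $p\ge4$.* If $s,t\perp\Pi$, then $e^{s\cdot x+t\cdot y}\det_\Pi(x,y)$ is $\Pi$-odd. Hence $\det_\Pi(\nabla\mathcal M(s),\nabla\mathcal M(t))=0$ for all such $\Pi$. The projections of the two gradients on $\{s,t\}^\perp$ are thus linearly dependent, and so are $s,t,\nabla\mathcal M(s),\nabla\mathcal M(t)$.

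Consequently the planes $E_s=\operatorname{span}\{s,\nabla\mathcal M(s)\}$, $s\in\Omega$, intersect pairwise in at least a line. They span $\mathbb R^p$ because $\Omega$ is open. Take two distinct ones. They meet in a line $\mathbb R\theta$ and span a three-dimensional space $L$. Any member of the family that does not contain $\theta$ meets these two planes in distinct lines, so it lies in $L$.

Since $p\ge4$, some member $E$ is not contained in $L$. Then $\theta\in E$ and $E\cap L=\mathbb R\theta$. A member not containing $\theta$ would lie in $L$ and meet $E$ only at the origin, which is impossible. So every $E_s$ contains $\theta$.

Thus $\nabla\mathcal M(s)\in\operatorname{span}\{s,\theta\}$ for a dense set of $s$. It follows that $\nabla\mathcal M(s)\cdot\xi s=0$ for all $s$ and all skew-symmetric $\xi$ with $\xi\theta=0$. Hence $\mathcal M$ is invariant under the rotations fixing $\theta$.

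*The case $p=3$.* Let $Y_{l,j}$ be the usual complex spherical harmonics. A rotation by $\psi$ about the third axis multiplies $Y_{l,j}$ by $e^{ij\psi}$, and changing the sign of the second coordinate conjugates it. For $O\in SO(3)$, put $c_{l,j}(O)={\rm E}\,Y_{l,j}(O^TX)$. The function
$$\operatorname{Im}\big[Y_{l,j}(O^Tx)\,Y_{l_0,1}(O^Ty)\,\overline{Y_{l,j+1}(O^Tz)}\big]$$
is odd for the plane of the first two columns of $O$. Therefore
$$c_{l,j}\,c_{l_0,1}\,\overline{c_{l,j+1}}\in\mathbb R .\tag{3}$$

Let $\mathcal L\ne\emptyset$ be the set of degrees $l\ge1$ at which $P$ has a nonzero harmonic component. For $l\in\mathcal L$ and $|j|\le l$, the function $c_{l,j}$ is analytic. It is not identically zero, because the rotations of $Y_{l,j}$ span the harmonics of degree $l$. Hence, for almost every $O$, all these coefficients are nonzero.

Fix such an $O$ and some $l_0\in\mathcal L$. After rotating $O$ about its third column, we may assume that $c_{l_0,1}$ is real. Since $c_{l,0}$ is real, (3) shows by induction that $c_{l,j}$ is real for all $j\ge0$, and hence for all $j$. So $P$ has a mirror plane containing the third column of $O$.

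Almost every direction therefore lies in a mirror plane, and there are infinitely many mirrors. The symmetry group of $P$ is then an infinite closed subgroup of $O(3)$. It has positive dimension, so it contains all rotations about some axis. ∎

**Proof of Theorem 2.** Part (i) is Proposition 1, applied conditionally on block 0.

For the other parts, suppose first that $\sqrt n\,|{\rm E}k_{\ell_0}|\to\infty$ for a fixed $\ell_0$, along a sequence of distributions. Since $\operatorname{Var}T_{b\ell}\le\ell/n_0$, the variable
$$Z=\max_{b,\ \ell\le n_0}2^{-\ell}|T_{b\ell}-{\rm E}k_\ell|$$
satisfies ${\rm E}Z^2\le(M+1)/n_0$. With probability tending to one,
$$2^{-\hat\ell}\,|{\rm E}k_\ell|_{\ell=\hat\ell}\ \ge\ 2^{-\ell_0}|{\rm E}k_{\ell_0}|-2Z\ >\ Z .$$
Then all $T_{b\hat\ell}$ have the same sign, and the test rejects. Together with Theorem 1, this proves (ii).

For (iii), the derivative of ${\rm E}_{P_t}k$ at $t=0$ is ${\rm E}[k\sum_ih(X_i)]$, with expectations from now on under $P_0$. By the preceding argument and density, it suffices to show the following: if this derivative vanishes for every continuous odd $k$, then $h\in\mathcal T$.

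Fix a unit vector $e\perp\theta$, and let $\rho_e=I-2ee^T$. The set $\Omega$ is nonempty and invariant under the rotations fixing $\theta$, so it contains some $s\perp e$. Also $\nabla\mathcal M(s)\in\operatorname{span}\{s,\theta\}$. Let $\Pi$ be spanned by $e$ and by the component of $\theta$ orthogonal to $s$. Identify $\Pi$ with $\mathbb C$, with imaginary unit $e$, and let $z(x)$ be the projection of $x$ on $\Pi$. The function $\pi(x)=e^{s\cdot x}z(x)$ has a real, nonzero mean.

Let $f=u\,z^j$, where $j\ge1$ and $u$ is a real $\Pi$-even polynomial. Its mean is real, and the kernel $\operatorname{Im}[f(x_0)\prod_{i=1}^j\overline{\pi(x_i)}]$ is $\Pi$-odd. The vanishing of its derivative gives
$${\rm E}[h\operatorname{Im}f]=\sigma\,j\,{\rm E}f,\qquad\sigma={\rm E}[h\operatorname{Im}\pi]/{\rm E}\pi .$$
Let $\xi$ generate the rotations of $\Pi$, so that $\xi\theta$ is a multiple of $e$. Integration by parts gives
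$$j\,{\rm E}f={\rm E}[\nabla(\operatorname{Im}f)(X)\cdot\xi X]={\rm E}[\operatorname{Im}f\ \varphi_g(V)\,\xi\theta\cdot X].$$
The functions $\operatorname{Im}f$ span the polynomials that change sign under $\rho_e$. Hence $h-h\circ\rho_e$ is a multiple of $\varphi_g(V)\,e\cdot X$.

Every element of $\mathcal T$ has this last property. So it also holds for the component $h_0$ of $h$ orthogonal to $\mathcal T$. Taking the inner product with $\varphi_g(V)\,e\cdot X$ shows that the multiple is zero for $h_0$. Thus $h_0$ is invariant under all $\rho_e$, which generate the orthogonal maps fixing $\theta$. It is therefore a function of $V$, and $h_0=0$. ∎

**Proof of Theorem 3.** The coins are independent with mean (2). The power of the binomial test is strictly increasing in that mean, and tends to one when the mean is positive. This proves existence and consistency.

Conversely, let $p\ge3$ and $n<2r_p$, and suppose that a strictly unbiased test exists. Consider the densities $1+x^TBx$ with respect to the uniform law, where $B$ is symmetric, traceless and small. They satisfy $\mathcal H_0$ exactly when $B$ has an eigenvalue of multiplicity at least $p-1$.

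Let $F(B)$ be the power averaged over the orthogonal conjugates of $B$. It is an invariant polynomial of degree at most $n$, hence a polynomial in $\operatorname{tr}B^2,\dots,\operatorname{tr}B^p$. It exceeds $\alpha$ on a dense set and is at most $\alpha$ on the null. By continuity, it equals $\alpha$ on the null.

If $n\le3$, then $F-F(0)$ is a linear combination of $\operatorname{tr}B^2$ and $\operatorname{tr}B^3$. If $p=3$ and $n\le5$, the only further terms are $(\operatorname{tr}B^2)^2$ and $\operatorname{tr}B^2\operatorname{tr}B^3$. In both cases there is at most one term of each degree. None of them vanishes on the null line $B=t(\theta\theta^T-I/p)$. So all coefficients are zero and $F\equiv\alpha$, a contradiction.

For $p=2$, consider the densities proportional to
$$3+\cos(nt)+\cos((n+1)t+c),\qquad t\in[0,2\pi).$$
They are reflectively symmetric for $c=0$ but not for $c=\pi/(2n)$. Expand the $n$-fold product in complex exponentials and average over rotations. A term survives only if its net exponents $a_1,a_2$ at the two frequencies satisfy $a_1n+a_2(n+1)=0$. Since $|a_1|+|a_2|\le n$, this forces $a_1=a_2=0$. The average therefore does not depend on $c$. Any level-$\alpha$ test has average power at most $\alpha$ over the rotations of the asymmetric density. ∎

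**Proof of Theorem 4.** By Chebyshev's inequality for the sign changes, $\phi^{\rm hyb}$ rejects whenever $T>\sqrt{2/\alpha}\,s$ for one of the two statistics. We condition on a basis satisfying Lemma 3 with $\eta=(1-\beta)/2$, and apply Lemma 4. In its notation, it suffices to make
$$\frac{\zeta_1}{m\Delta^2}+\frac{\zeta_0+\zeta_2}{m^2\Delta^2}\tag{4}$$
small by taking $C$ large. Constants implied by $\lesssim$ depend only on $\alpha,\beta,\tau,K$. Let $x_j$ be the projection of $x$ on $\Pi_j$, and $J$ the rotation by $\pi/2$ in each plane, so that $[x,y]_j=Jx_j\cdot y_j$. Write $A=[X,X']$, $D=P_W(X-X')$ and $\Sigma={\rm E}XX^T$.

*(i) Location alternatives.* Take $\Phi=DA^T$. Let ${\rm E}U=\delta\mu$, $w=[\theta,\mu]$ and $z={\rm E}X=z_1\theta+z_2\mu$, where $z_1={\rm E}V$ and $z_2=\delta\,{\rm E}R$. By symmetry about $\mu$,
$$\Sigma=\lambda I+\Sigma_0,\qquad 0\le\lambda\le1/(p-2),$$
where the range of $\Sigma_0$ lies in $\operatorname{span}\{\theta,\mu\}$.

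The $j$th column of ${\rm E}\Phi$ is $-2P_W\Sigma Jz_j=-2P_W\Sigma_0Jz_j$. The projection of $Jz_j$ on $\operatorname{span}\{\theta,\mu\}$ is $w_jz^\perp$, where $z^\perp=z_1\mu-z_2\theta$. Hence ${\rm E}\Phi=uw^T$ with $u=-2P_W\Sigma_0z^\perp$. Since $\Sigma_0\theta=({\rm E}V^2-\lambda)\theta+\delta\,{\rm E}[VR]\mu$, Lemma 3(i) gives
$$\|u\|\ge|z^\perp\cdot\Sigma_0\theta|=\delta\,|\gamma(G)-\lambda{\rm E}R|\ge\tau\delta/2 .$$
Thus $\Delta=\|u\|^2\|w\|^2$, with $\|u\|\gtrsim\delta$ and $\|w\|^2\gtrsim1/p$.

Write $X=a+R\tilde U$, with $a=V\theta+R\delta\mu$ and $\tilde U=U-\delta\mu$. Then
$$A=\delta(VR'-V'R)w+R'[a,\tilde U']+R[\tilde U,a']+RR'[\tilde U,\tilde U'].$$
The four terms are orthogonal given $V,V'$. Since $\operatorname{Cov}U\le I/(p-2)$ by Lemma 2, for every $t\in\mathbb R^q$,
$${\rm E}(t\cdot A)^2\lesssim\delta^2(t\cdot w)^2+p^{-2}\sum_j\omega_jt_j^2,\tag{5}$$
where $\omega_j=1+p\|\theta_j\|^2+p\|\mu_j\|^2$. Now use $\|D\|\le2$, $w_j^2\le\omega_j^2/p^2$ and $\sum_j\omega_j^3\lesssim p$. Inequality (5) yields
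$$\zeta_1\lesssim\|u\|^2(\delta^2\|w\|^4+p^{-3}),\qquad\zeta_0+\zeta_2\lesssim\|{\rm E}AA^T\|^2\lesssim\delta^4\|w\|^4+p^{-3}.$$
So (4) is at most a constant times
$$\frac1m+\frac1{mp\delta^2}+\frac1{m^2p\delta^4}.$$
By Lemma 2, $\delta^2\ge\min\{C/(16n\sqrt p),1/4\}$, and this bound is small for large $C$.

*(ii) Scatter alternatives.* Let $\rho={\rm E}R^2$. The ratio $T^{\rm sc}/s_{\rm sc}$ is scale invariant, so we replace $A$ by $A/\sqrt\rho$. Let $\Phi$ be $AA^T$ with its diagonal set to zero. Write
$$\Sigma_U={\rm E}UU^T=(I-\theta\theta^T)/d+N,\qquad\nu=\|N\|\le2 .$$
For a $p\times p$ matrix, the subscript $jk$ denotes its $2\times2$ block on $\Pi_j\times\Pi_k$. Define symmetric $q\times q$ matrices with zero diagonal by
$$F_{jk}=(J\theta_j)^TN_{jk}J\theta_k,\qquad H_{jk}=\det N_{jk}\qquad(j\ne k).$$
Put $\omega_j=1+p\|\theta_j\|^2$ and $\|B\|_\omega^2=\sum_{j,k}\omega_j\omega_kB_{jk}^2$.

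For $j\ne k$, expanding the determinants gives ${\rm E}A_jA_k=2\det(\Sigma_{jk})/\rho$. Moreover, $\Sigma_{jk}=c_G\theta_j\theta_k^T+\rho N_{jk}$, with $c_G={\rm E}V^2-\rho/d\ge\tau/2$. Therefore
$${\rm E}\Phi=2c_GF+2\rho H .$$
Lemma 3(ii) gives $\max_j\omega_j\lesssim p^{1/3}$ and, for large $p$,
$$\Delta\gtrsim\nu^2/p^2,\qquad\|B\|_\omega^2\lesssim\nu^2/p^2\quad\text{for }B\in\{F,H,{\rm E}\Phi\}.\tag{6}$$

We claim that, for every symmetric $B$ with zero diagonal,
$${\rm E}(A^TBA)^2\lesssim p^{-4}\|B\|_\omega^2+\langle B,F\rangle^2+\langle B,H\rangle^2.\tag{7}$$
With $a=[\theta,U]$, $a'=[\theta,U']$ and $b=[U,U']$, we have
$$\sqrt\rho\,A=VR'a'-V'Ra+RR'b .$$
The three scalar coefficients are independent of $(U,U')$, and their fourth moments are at most ${\rm E}R^4\le\rho^2/\tau$. By symmetry between $U$ and $U'$, it suffices to treat four terms. Each bound below uses Lemma 1(i). Write $a=SU$, where $S$ has the orthogonal rows $(J\theta_j)^T$ and $S\theta=0$.

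- The term $a^TBa$ has mean $\langle B,F\rangle$. Its variance is $\lesssim p^{-2}\|S^TBS\|^2\le p^{-4}\|B\|_\omega^2$.
- The term $a^TBa'$ has second moment $\lesssim p^{-2}\|S^TBS\|^2$.
- Given $U$, the term $a^TBb$ is linear in $U'$. By Cauchy–Schwarz, its second moment is
$$\lesssim p^{-1}\sum_k{\rm E}[(Ba)_k^2\|U_k\|^2]\lesssim p^{-3}\sum_{j,k}B_{jk}^2\|\theta_j\|^2\le p^{-4}\|B\|_\omega^2 .$$
- Given $U$, the term $b^TBb$ is quadratic in $U'$. Its expected conditional variance is $\lesssim p^{-2}\sum B_{jk}^2{\rm E}[\|U_j\|^2\|U_k\|^2]\lesssim p^{-4}\|B\|^2$. Its conditional mean, $\sum B_{jk}(JU_j)^T(\Sigma_U)_{jk}JU_k$, is a quadratic form in $U$ whose matrix has squared norm $\lesssim p^{-2}\|B\|^2$. This form has variance $\lesssim p^{-4}\|B\|^2$ and mean $2\langle B,H\rangle-2\langle B,F\rangle/d$.

This proves (7). The same decomposition gives ${\rm E}A_j^4\lesssim\omega_j^2/p^4$, and hence ${\rm E}A_j^2A_k^2\lesssim\omega_j\omega_k/p^4$.

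By (6) and (7), for $B\in\{F,H,{\rm E}\Phi\}$,
$${\rm E}(A^TBA)^2\lesssim\nu^2/p^6+\nu^4/p^4 .$$
In particular, this bounds $\zeta_1$. Applying (7) conditionally with $B=\Phi'$ gives
$$\zeta_2\lesssim p^{-8}\Big(\sum_j\omega_j^2\Big)^2+{\rm E}(A^TFA)^2+{\rm E}(A^THA)^2\lesssim p^{-6}+\nu^4/p^4 .$$
Finally, we may take $\zeta_0=\sum_{j\ne k}({\rm E}A_j^2A_k^2)^2\lesssim p^{-6}$. So (4) is at most a constant times
$$\frac1m+\frac1{mp^2\nu^2}+\frac1{m^2p^2\nu^4}.$$
Lemma 1(ii) gives $\nu^2\gtrsim C/(np)$, and the bound is small for large $C$. ∎

**Proof of Theorem 5.** It suffices to find mixtures of alternatives whose $\chi^2$-divergence from the null tends to zero with $c$, uniformly in $n$ and $p$. The law of the $V_i$ is the same under all hypotheses, so we need only consider the $U_i$.

For location alternatives, draw $\mu$ uniformly. With $\psi$ as in Lemma 2,
$$1+\chi^2={\rm E}\big[\psi(2\kappa^2+2\kappa^2\mu\cdot\mu')/\psi(\kappa^2)^2\big]^n .$$
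Concavity of $\log\psi$ gives $\psi(2\kappa^2)\le\psi(\kappa^2)^2$. It also bounds $\log\psi$ by its tangent at $2\kappa^2$, whose slope $\sigma$ lies in $[0,1/(2d)]$. Hence
$$1+\chi^2\le{\rm E}\exp(2n\sigma\kappa^2\mu\cdot\mu')\le\exp\{n^2\kappa^4/(2d^3)\}.$$
This has the required behaviour when $\kappa^2=cp^{3/2}/n$.

For scatter alternatives, let $k=\lfloor d/2\rfloor$ and $\epsilon^2=2c/n$, and draw $O$ from the Haar measure on $O(k)$. Take
$$\Lambda=I+\epsilon\begin{pmatrix}0&O\\O^T&0\end{pmatrix},$$
padding the second matrix with zeros if $d$ is odd. Then $\operatorname{tr}\Lambda=d$ and $\|\Lambda-I\|^2=2k\epsilon^2\ge cp/n$. The spectrum lies in $[1/2,2]$ for small $c$.

Observing $Z_i\sim\mathcal N(0,\Lambda)$ instead of $U_i$ can only increase the divergence. Gaussian integration gives
$$1+\chi^2\le{\rm E}\det\{I-(\Lambda-I)(\Lambda'-I)\}^{-n/2}={\rm E}\det(I-\epsilon^2O)^{-n}.$$
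We use three identities for Schur functions (Macdonald, 1995, Sections I.4, I.5 and VII.3):

- $\prod_{i\le n}\det(I-x_iO)^{-1}=\sum_\lambda s_\lambda(x)s_\lambda(O)$;
- ${\rm E}s_\lambda(O)=1$ if $\lambda$ has at most $k$ parts, all even, and ${\rm E}s_\lambda(O)=0$ otherwise;
- $\sum_{\lambda\text{ even}}s_\lambda(x)=\prod_{i\le j}(1-x_ix_j)^{-1}$.

At $x_1=\dots=x_n=\epsilon^2$, they give $1+\chi^2\le(1-4c^2/n^2)^{-n(n+1)/2}$. This tends to one with $c$, uniformly in $n$. ∎

## B Required lemmas

**Lemma 1.** *Let $U$ be tangent elliptical with the spectrum of $\Lambda$ in $[1/K,K]$. With constants depending only on $K$:*

*(i) ${\rm E}(a\cdot U)^2\lesssim\|a\|^2/p$, ${\rm E}(a\cdot U)^4\lesssim\|a\|^4/p^2$, and $\operatorname{Var}(U^TBU)\lesssim\|B\|^2/p^2$ for symmetric $B$;*

*(ii) $N={\rm E}UU^T-(I-\theta\theta^T)/d$ satisfies $N\theta=0$, $\operatorname{tr}N=0$, $\|N\|_{\rm op}\lesssim1/p$ and $\|N\|\ge\|\Lambda-I\|/\{K(p+1)\}$.*

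*Proof.* The vector $U$ is the image of a uniform vector on $\mathcal S^{d-1}$ under $x\mapsto\Lambda^{1/2}x/\|\Lambda^{1/2}x\|$, whose differential has norm at most $K$. The spherical Poincaré inequality therefore gives
$$\operatorname{Var}f(U)\le K^2\,{\rm E}\|\nabla f(U)\|^2/(d-1).$$
Since ${\rm E}U=0$, applying this to $a\cdot U$, $(a\cdot U)^2$ and $U^TBU$ proves (i). The first three assertions in (ii) follow.

If $\Lambda$ has eigenvalues $\lambda_i$, the corresponding eigenvalues of ${\rm E}UU^T$ are
$$\delta_i=\int_0^\infty\frac{\lambda_i}{1+2t\lambda_i}\prod_l(1+2t\lambda_l)^{-1/2}\,dt .$$
Hence
$$|\delta_i-\delta_k|\ge|\lambda_i-\lambda_k|\int_0^\infty(1+2Kt)^{-2-d/2}dt=\frac{|\lambda_i-\lambda_k|}{K(d+2)}.$$
Squaring and summing over $i,k$ completes the proof. ∎

**Lemma 2.** *Let $\psi(s)={\rm E}\exp(\sqrt s\,Z_1)$, with $Z$ uniform on $\mathcal S^{d-1}$. Then $\log\psi$ is increasing and concave on $[0,\infty)$, with value $0$ and slope $1/(2d)$ at zero. If $U$ is tangent von Mises–Fisher and ${\rm E}U=\delta\mu$, then $\operatorname{Cov}U\le I/(p-2)$ and $\delta\ge\min\{\kappa/(4p),1/2\}$.*

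*Proof.* The product formula for Bessel functions (Watson, 1944, Section 15.41) gives $\psi(s)=\prod_l(1+s/j_l^2)$, where the $j_l$ are the positive zeros of $J_{d/2-1}$. Together with ${\rm E}Z_1^2=1/d$, this proves the first assertion.

For $Y=\mu\cdot U$, it follows that $\operatorname{Var}Y=\frac{d^2}{d\kappa^2}\log\psi(\kappa^2)\le1/d$. By symmetry, the other eigenvalues of $\operatorname{Cov}U$ are at most $1/(d-1)$. Integration by parts gives
$$(d-1)\delta=\kappa\,{\rm E}(1-Y^2)=\kappa(1-\delta^2-\operatorname{Var}Y).$$
The last expression is at least $\kappa/4$ when $\delta\le1/2$. ∎

**Lemma 3.** *Use the notation of the proof of Theorem 4. For every $\eta>0$, there are $c_1,C_1,p_1>0$, depending only on $\eta$ and $K$, such that for $p\ge p_1$ each of the following holds with probability at least $1-\eta$ over the random basis.*

*(i) In the location case: $\sum_j\omega_j^3\le C_1p$, $\|w\|^2\ge c_1/p$, and $\|P_Wx\|\ge\|x\|/2$ for all $x\in\operatorname{span}\{\theta,\mu\}$.*

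*(ii) In the scatter case: $\sum_j\omega_j^3\le C_1p$, $\|F\|^2\ge c_1\nu^2/p^2$, $\|F\|_\omega^2\le C_1\nu^2/p^2$, and $\|H\|^2\le C_1\nu^2/p^3$.*

*Proof.* We use the following consequence of Markov's inequality, which needs no independence:

$(\ast)$ If each of $L$ nonnegative variables is below $c$ with probability at most $\eta$, then their sum is at least $cL/2$ with probability at least $1-2\eta$.

(i) In the random basis, $(\theta,\mu)$ is a uniform orthonormal pair. Any fixed number of its coordinates, multiplied by $\sqrt p$, converge in law and with all moments to independent standard normal variables. Thus ${\rm E}\omega_j^3$ is bounded, and the limit law of $pw_j$ has no atom at zero. Markov's inequality and $(\ast)$ give the first two bounds.

The matrix of $P_W$ compressed to $\operatorname{span}\{\theta,\mu\}$ has mean $(\dim W/p)I_2\ge I_2/2$, and its entries have variance $O(1/p)$. This gives the third bound.

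(ii) The first bound is proved as in (i). Write $J\theta_j=\|\theta_j\|f_j$. The law of the basis is invariant under the orthogonal maps fixing $\theta$. Therefore, for $j\ne k$, the pair $(f_j,f_k)$ is a uniform orthonormal pair in $\theta^\perp$, independent of $(\|\theta_j\|,\|\theta_k\|)$. We have
$$F_{jk}=\|\theta_j\|\|\theta_k\|\,f_j^TNf_k,\qquad{\rm E}(f_j^TNf_k)^2\le\frac{\nu^2}{d(d-1)}.$$
Markov's inequality gives the upper bound on $\|F\|_\omega$.

For the lower bound, we may assume $\nu>0$. Given $f_j$, the variable $f_j^TNf_k$ is distributed as
$$\{\|Nf_j\|^2-(f_j^TNf_j)^2\}^{1/2}$$
times one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Since $\operatorname{tr}N=0$, we have ${\rm E}(f_j^TNf_j)^2=2\nu^2/\{d(d+2)\}$. Write $f_j=Z/\|Z\|$, with $Z$ standard normal in $\theta^\perp$. Then
$${\rm P}(\|NZ\|^2\le\epsilon\nu^2)\le e\,{\rm E}\exp\{-\|NZ\|^2/(\epsilon\nu^2)\}\le e\,(1+2/\epsilon)^{-1/2}.$$
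It follows that $p^4F_{jk}^2/\nu^2$ is bounded away from zero in probability as $p\to\infty$, uniformly in $N$. Applying $(\ast)$ to the $q(q-1)$ entries gives the lower bound on $\|F\|$.

Finally, $H_{jk}^2$ is at most the sum of the fourth powers of the four entries of $N_{jk}$. For distinct basis vectors $e$ and $e'$, conditioning on $e$ gives
$${\rm E}(e^TNe')^4\lesssim p^{-2}{\rm E}\|Ne\|^4\le\|N\|_{\rm op}^2\,\nu^2/p^3\lesssim\nu^2/p^5 .$$
Summing over $j,k$ and applying Markov's inequality completes the proof. ∎

**Lemma 4.** *Let $\Phi_1,\dots,\Phi_m$, $m\ge2$, be independent copies of a bounded random matrix $\Phi$, and let $T=\sum_{b<c}\langle\Phi_b,\Phi_c\rangle$. Put*
$$\Delta=\|{\rm E}\Phi\|^2>0,\qquad\zeta_1={\rm E}\langle{\rm E}\Phi,\Phi\rangle^2,\qquad\zeta_2={\rm E}\langle\Phi,\Phi'\rangle^2 .$$
*If $s\ge0$ is a random variable with ${\rm E}s^2\le m^2\zeta_0$, then, for $t>0$,*
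$${\rm P}(T\le ts)\le\frac{64}{\Delta^2}\Big(\frac{\zeta_1}m+\frac{\zeta_2+t^2\zeta_0}{m^2}\Big).$$

*Proof.* We have ${\rm E}T\ge m^2\Delta/4$. Hoeffding's variance formula gives $\operatorname{Var}T\le m^3\zeta_1+m^2\zeta_2$. If $T\le ts$, then $|T-{\rm E}T|$ or $ts$ is at least $m^2\Delta/8$. The result follows from Markov's inequality applied to their squares. ∎
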